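# Sensor Selection Makes Over-the-Air Aggregation Exactly Optimal in Semi-Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semi-federated learning (SemiFL), small base stations collect samples from selected sensors and send their gradients through analog over-the-air computation (AirComp). Sensor selection therefore controls how noisy each transmitted gradient is. We ask whether coding can improve on AirComp once this freedom is used. For one round with Gaussian gradients and one channel use per entry, the answer is no. For arbitrary channel gains and power limits, every block code with any sample allocation is matched or outperformed by AirComp with the same total number of samples. The least error over all codes and allocations is given by a second-order cone program. Unless all links are equally strong, the optimal design weights the samples unequally, so it violates the proportionality condition of earlier optimality theorems. Insisting on equal weights costs at most a factor 25/16 in power, and this constant is sharp. Finally, when the cells cannot share their resources, we determine the exact worst-case factor by which coding can reduce the latency of collection and training.

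## I. Introduction

Low-cost sensors in Internet of Things networks can gather data but often cannot train a model. In the SemiFL framework of Ren *et al.* [1], selected sensors upload samples to small base stations (SBSs). Each SBS computes a gradient on a pruned model, and a macro base station (MBS) aggregates the gradients through AirComp. Sensor selection and aggregation are coupled in this design: the sample counts are adjusted so that their proportions fit the weights delivered by the channel.

The best use of AirComp has been studied extensively. Cao *et al.* [2] and Liu *et al.* [3] derived optimal power control policies. An *et al.* [4] optimized the data sizes together with the powers. These works and [1] restrict the transmitters to scaling their symbols, so they do not tell whether a digital, lattice or hybrid code would do better.

Comparisons with all codes come from joint source–channel coding. Gastpar [5] proved that uncoded transmission is optimal when identical terminals report noisy observations of a Gaussian source over a Gaussian multiple-access channel. Behroozi *et al.* [6] and Tian *et al.* [7] extended this to asymmetric networks in which the received powers and observation qualities obey a proportionality condition. For the reconstruction of two correlated sources, Lapidoth and Tinguely [8] proved that uncoded transmission is optimal below a signal-to-noise ratio (SNR) threshold. In these results the observation statistics are given in advance. Table I compares the closest works.

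**Table I. Comparison with earlier work**

| | Unequal channels | Sample counts optimized | Optimal among all codes |
|---|:-:|:-:|:-:|
| [2], [3] | ✓ | | |
| [1], [4] | ✓ | ✓ | |
| [5] | | | ✓ |
| [6], [7] | ✓ | | if proportional |
| This paper | ✓ | ✓ | ✓ |

### A. Motivations and Challenges

In SemiFL, the observation qualities are design variables. This raises the following question: *if a given number of samples may be divided freely among the SBSs, can any code beat AirComp?* There are two obstacles to answering it.

- One can choose the counts to satisfy the proportionality condition. However, we show that this choice is strictly suboptimal whenever the links differ in strength.
- A converse must cover codes on every allocation. On some allocations, coding beats AirComp by an arbitrarily large factor, so the comparison cannot be made one allocation at a time.

### B. Contributions and Organization

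1. We prove that every code can be replaced by AirComp after its samples are reallocated. There is no restriction on the gains, SNR, sample budget, number of SBSs or block length.
2. We reduce the joint design of code and allocation to a convex program and characterize its solution.
3. We prove that aligning the channel weights with the sample proportions, which is the goal of sensor selection in [1], has a worst-case power penalty of exactly 25/16.
4. For every latency model given by a monotone norm of the sample counts, we find the exact worst-case gain of coding.

The converse uses maximal correlation to bound the received power, following [5], [8]. It also uses standard entropy bounds in terms of error covariances, as in [9, Lemmas 1 and 2]. The reallocation of samples is what takes it beyond proportional networks.

Section II sets up the model and Section III states the main theorem. Section IV derives the optimal design and its consequences. Section V gives an example, and Section VI concludes.

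## II. System Model

We consider one round with one MBS and $I\ge2$ SBSs. All SBSs use the same, possibly pruned, model with $Q\ge1$ trainable entries.

*1) Sample collection:* SBS $i$ collects $K_i$ samples. The true gradient is $\sigma_g S$, where $S\in\mathbb R^Q$ is standard Gaussian. Each sample gradient is the true gradient plus independent white Gaussian noise of variance $\phi^2$ per entry. Define
$$k_i=K_i\sigma_g^2/\phi^2,\qquad k=\sum_i k_i>0 .$$
We call $\mathbf k=(k_1,\dots,k_I)$ the *allocation* and $k$ the *budget*. The $k_i$ are treated as nonnegative reals; rounding is handled after Theorem 1.

*2) Distributed training:* The normalized sum of the sample gradients at SBS $i$ is
$$U_i=\sqrt{k_i}\,S+Z_i, \tag{1}$$
where $S,Z_1,\dots,Z_I$ are independent standard Gaussian vectors.

*3) Gradient uploading and aggregation:* The MBS observes $Q$ real channel uses,
$$Y=\sum_i X_i+N,\qquad \mathbb E\|X_i\|^2\le QP_i . \tag{2}$$
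Here $N$ is independent standard Gaussian noise, and $P_i>0$ is the largest received SNR of SBS $i$. In the notation of [1], $P_i=g_i^2p^{\max}/\sigma^2$.

A *code* consists of arbitrary measurable maps $X_i=f_i(U_i,\Omega)$ and $\hat S=f_0(Y,\Omega)$. The shared randomness $\Omega$ is independent of $(S,Z_1,\dots,Z_I,N)$. The deviations of the sample gradients from their local mean are also independent of these variables and can be included in $\Omega$. Thus codes that process individual sample gradients are covered.

The *distortion* of a code is
$$D=\frac1Q\,\mathbb E\|S-\hat S\|^2 .$$
This is the error that enters the convergence analysis. By the descent inequality [1, (A-3)], a step of size $1/\beta$ along $-\sigma_g\hat S$ lowers a $\beta$-smooth loss by at least $Q\sigma_g^2(1-D)/(2\beta)$ in expectation. Unlike the aggregation error formula of [1], $D$ accounts for the correlation between local gradients, and its target does not change with the allocation.

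An *AirComp scheme* sends $X_i=v_iU_i$, where $0\le v_i\le\sqrt{P_i/(1+k_i)}$, and uses the best linear decoder. Its distortion is
$$D=\frac1{1+s},\qquad s=\frac{\Gamma^2}{1+M},\qquad \Gamma=\sum_i\sqrt{k_i}\,v_i,\qquad M=\sum_i v_i^2 . \tag{3}$$

Each sample at SBS $i$ receives a weight proportional to $v_i/\sqrt{k_i}$. The scheme is *aligned* if $v_i=t\sqrt{k_i}$ for a common $t$, so that the local gradients are weighted in proportion to $K_i$. At full power, alignment means $P_i\propto k_i(1+k_i)$, which is the proportionality condition mentioned above.

For $y>0$, let $\kappa_i(y)$ be the positive solution of
$$y^2\kappa_i(y)\bigl(1+\kappa_i(y)\bigr)=P_i . \tag{4}$$
It is the largest $k_i$ for which $v_i=y\sqrt{k_i}$ is feasible. It decreases continuously from $\infty$ to $0$ as $y$ increases.

## III. Optimality Analysis and Problem Formulation

### A. Optimality Analysis

**Theorem 1.** *Fix $P_1,\dots,P_I>0$. Suppose that a code with allocation $\mathbf k$ has distortion $D$. Then there are an allocation $\mathbf k'$ with $\sum_i k_i'=\sum_i k_i$ and an AirComp scheme for $\mathbf k'$ that obeys the same power limits and has distortion at most $D$.*

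*Proof:* The proof is in Appendix A. ∎

The argument has two parts. First, every code is represented by a linear scheme that is at least as accurate, but that may exceed the individual power limits. Second, samples are moved between the SBSs so that all the limits hold and no accuracy is lost.

Three remarks extend the scope of the theorem.

- *Integer counts.* Increasing $k_i$ while keeping $\sqrt{k_i}\,v_i$ fixed increases neither the power nor the distortion. Rounding up therefore shows that any code with $K$ samples is matched by AirComp with at most $K+I-1$ whole samples.
- *Heterogeneous sensors.* Suppose that the sensors have independent, identically distributed white Gaussian biases and upload equally many samples. Then (1) holds with sensors counted in place of samples.
- *Other distributions.* The distortion in (3) depends only on second moments. Hence the best AirComp design is also minimax optimal over all laws of gradients and noise with these second moments.

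### B. Problem Formulation

Let $D^\star(\mathbf P,k)$ be the least distortion over all codes and all allocations with budget $k$. Since AirComp schemes are codes, Theorem 1 gives $D^\star=1/(1+s^\star)$, where
$$s^\star=\max_{\mathbf k,\mathbf v\ge0}\ \frac{\bigl(\sum_i\sqrt{k_i}\,v_i\bigr)^2}{1+\sum_i v_i^2}\qquad\text{s.t.}\quad \sum_i k_i=k,\quad v_i^2(1+k_i)\le P_i\ \ \forall i. \tag{5}$$
In particular, $D^\star$ does not depend on $Q$.

If per-cell limits on the counts are added, as in [1], then $D^\star$ remains a lower bound for every code. It is attained whenever a solution of (5) respects those limits.

## IV. Proposed Solution

### A. Optimal Sample Allocation and Power Control

Problem (5) is nonconvex as written, but a change of variables makes it convex.

**Theorem 2.** *The number $s^\star$ is the value of the second-order cone program*
$$\begin{aligned}\max_{\mathbf k,\mathbf u,\mathbf w,\tau\ge0}\quad&\sum_i(2u_i-w_i)-\tau\\ \text{s.t.}\quad&u_i^2\le k_iw_i,\qquad u_i^2+w_i\le\tau P_i\quad\forall i,\qquad \sum_i k_i=k .\end{aligned} \tag{6}$$
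*An allocation with budget $k$ is optimal in (5) if and only if all $k_i$ are positive and there are $\tau>0$ and $\lambda$ such that the numbers $r_i=\sqrt{\tau P_i/(k_i(1+k_i))}$ satisfy*
$$r_i<1,\qquad \frac{r_i(1+r_ik_i)}{1+k_i}=\lambda\quad\forall i,\qquad \tau=\sum_i k_ir_i(1-r_i). \tag{7}$$
*Every SBS then transmits at full power, and $s^\star=\sum_i r_ik_i$. Moreover, $P_i>P_j$ implies $k_i>k_j$ and $r_i>r_j$.*

*Proof:* The proof is in Appendix B. ∎

The weight per sample at SBS $i$ is proportional to $r_i$. A stronger SBS therefore collects more samples, and each of its samples counts for more. No SBS is switched off, however weak its link. The optimal design is aligned only when all $P_i$ are equal.

### B. The Cost of Alignment

An aligned scheme with parameter $t$ needs $k_i\le\kappa_i(t)$. The best one is therefore obtained by solving $\sum_i\kappa_i(t)=k$ and setting $k_i=\kappa_i(t)$. Its distortion is
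$$D_{\rm al}(\mathbf P,k)=\Bigl(1+\frac{t^2k^2}{1+t^2k}\Bigr)^{-1}. \tag{8}$$

**Theorem 3.** *For all $I$, $\mathbf P$ and $k$,*
$$D_{\rm al}\bigl(\tfrac{25}{16}\mathbf P,k\bigr)\le D^\star(\mathbf P,k)\le D_{\rm al}(\mathbf P,k).$$
*No smaller constant than $25/16$ makes the first inequality hold for all networks.*

*Proof:* The proof is in Appendix C. ∎

Thus a single scalar equation yields a design within 1.94 dB of every code on every allocation.

### C. The Latency Gain of Coding

All schemes occupy the same $Q$ channel uses, so we compare the time $T(\mathbf k)$ spent on collection and training. Assume that $T$ is a norm that is nondecreasing in each coordinate on the nonnegative orthant. Let $T_{\max}$ and $T_{\min}$ be its extreme values over allocations with budget one.

For a target $\delta\in(0,1)$, let $T_{\rm code}(\mathbf P,\delta)$ be the infimum of $T(\mathbf k)$ over allocations that admit a code with $D\le\delta$. Define $T_{\rm air}(\mathbf P,\delta)$ in the same way for AirComp schemes.

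**Theorem 4.** *For every such $T$ and every $Q\ge1$,*
$$\sup_{\mathbf P,\delta}\ \frac{T_{\rm air}(\mathbf P,\delta)}{T_{\rm code}(\mathbf P,\delta)}=\frac{T_{\max}}{T_{\min}},$$
*where the supremum runs over the pairs with $T_{\rm code}<\infty$.*

*Proof:* The proof is in Appendix D. ∎

Suppose that cell $i$ needs time $\omega_ik_i$. Three cases are of interest.

- If the cells work in parallel with fixed resources, then $T=\max_i\omega_ik_i$. This is the model of [1] with fixed sensor rates and load shares. The worst-case gain is $(\max_i\omega_i)\sum_j\omega_j^{-1}$, which equals $I$ for cells of equal speed.
- If the cells take turns, then $T=\sum_i\omega_ik_i$. The worst-case gain is $\max_i\omega_i/\min_i\omega_i$.
- If a total throughput $\Theta=\sum_i\omega_i^{-1}$ can be divided freely among parallel cells, then $T=k/\Theta$. AirComp is exactly latency-optimal in every such network.

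## V. Numerical Results

We evaluate the formulas on a network whose optimum can be checked by hand. Let $I=5$ and $k=19$, with $P_1=432/23$ (12.7 dB) and $P_2=\dots=P_5=5/46$ (−9.6 dB).

The allocation $(15,1,1,1,1)$ satisfies (7) with
$$\tau=\tfrac{23}{5},\qquad \lambda=\tfrac38,\qquad r_1=\tfrac35,\qquad r_2=\dots=r_5=\tfrac12 .$$
Hence $s^\star=11$, and no code on any allocation has distortion below $1/12$.

**Table II. Distortion of four designs**

| Design | $k_1$ | $k_2=\dots=k_5$ | $D$ |
|---|:-:|:-:|:-:|
| Equal counts, aligned | 3.8 | 3.8 | 0.341 |
| Equal counts, best power control | 3.8 | 3.8 | 0.165 |
| Best aligned design | 15.69 | 0.83 | 0.0836 |
| Optimum over all codes and allocations | 15 | 1 | 0.0833 |

In this example, reallocating the samples halves the error left by optimal power control. The best aligned design is close to the optimum but does not reach it.

## VI. Conclusions and Future Work

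We determined the least gradient error of one SemiFL round over all codes and all divisions of a sample budget. AirComp attains it for every set of channel gains, and the optimal design solves a convex program. We also found the sharp power cost of alignment and the sharp latency gain of coding.

The analysis assumes a common pruned model, no bias shared within a cell, and one channel use per entry without feedback. Different pruning masks would make the allocation depend on the entry. Coding across rounds could make the posterior of the gradient non-Gaussian. Our converse covers neither case, and both remain open.

## Appendix A: Proof of Theorem 1

For $\mathbf x\ge0$, define
$$\Pi(\mathbf x)=\sum_iP_i+\sum_{i\ne j}\sqrt{\frac{P_ix_i}{1+x_i}\cdot\frac{P_jx_j}{1+x_j}},$$
where the second sum is over ordered pairs. This is the received power $\Gamma^2+M$ of full-power AirComp with allocation $\mathbf x$. It is nondecreasing in each $x_i$.

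We use Gebelein's inequality [10] in its tensorized form [11]. If $(A_q,B_q)$, $q=1,\dots,Q$, are independent copies of a jointly Gaussian pair with correlation $\varrho$, then every square-integrable, zero-mean $f(A)$ satisfies
$$\mathbb E\bigl[\mathbb E[f(A)\mid B]^2\bigr]\le\varrho^2\,\mathbb E[f(A)^2].$$

**Lemma 1.** *For every code with allocation $\mathbf k$ and distortion $D$, there are numbers $l_i\in[0,k_i]$ and $v_i\in\mathbb R$ such that $\Gamma=\sum_i\sqrt{k_i}\,v_i$ is nonnegative and, with $M=\sum_iv_i^2$,*
$$D\ge\Bigl(1+\frac{\Gamma^2}{1+M}\Bigr)^{-1},\qquad v_i^2\le\frac{P_i}{1+l_i},\qquad \Gamma^2+M\le\Pi(\mathbf l). \tag{A-1}$$

*Proof:* We may assume $\mathbb E[X_i\mid\Omega]=0$. Subtracting this mean does not increase the power, and the decoder can add it back.

*Step 1: Powers.* Write $X_i=\bar X_i+\tilde X_i$ with $\bar X_i=\mathbb E[X_i\mid S,\Omega]$, and let $c_i=(\mathbb E\|\bar X_i\|^2/Q)^{1/2}$. Corresponding entries of $U_i$ and $S$ have squared correlation $k_i/(1+k_i)$. Gebelein's inequality, applied to each entry of $X_i$ given $\Omega$, yields $c_i^2\le P_ik_i/(1+k_i)$. Hence there is $l_i\in[0,k_i]$ with
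$$c_i^2=\frac{P_il_i}{1+l_i},\qquad \frac1Q\mathbb E\|\tilde X_i\|^2\le P_i-c_i^2=\frac{P_i}{1+l_i}. \tag{A-2}$$
Given $(S,\Omega)$, the $\tilde X_i$ are independent and have zero mean. By the triangle inequality for $\sum_i\bar X_i$,
$$\frac1Q\mathbb E\Bigl\|\sum_iX_i\Bigr\|^2\le\Bigl(\sum_ic_i\Bigr)^2+\sum_i(P_i-c_i^2)=\Pi(\mathbf l). \tag{A-3}$$

*Step 2: The error covariance.* For each entry $q$, let $V_q=(S_q,Z_{1q},\dots,Z_{Iq})^{\mathsf T}$, with coordinates indexed by $0,\dots,I$. Put $V=(V_q)_{q\le Q}$, $\hat V_q=\mathbb E[V_q\mid Y,\Omega]$ and
$$\Sigma=\frac1Q\sum_q\mathbb E\bigl[(V_q-\hat V_q)(V_q-\hat V_q)^{\mathsf T}\bigr]=\mathrm{Id}-\frac1Q\sum_q\mathbb E\bigl[\hat V_q\hat V_q^{\mathsf T}\bigr].$$
Then $D\ge\Sigma_{00}$ and $\Sigma\preceq\mathrm{Id}$.

The Gaussian maximum-entropy bound and the concavity of $\log\det$ give $h(V\mid Y,\Omega)\le\frac Q2\log\det(2\pi e\Sigma)$. Writing $\mathsf I$ for mutual information and using (A-3), we get
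$$-\frac Q2\log\det\Sigma\le\mathsf I(V;Y\mid\Omega)=h(Y\mid\Omega)-h(N)\le\frac Q2\log\bigl(1+\Pi(\mathbf l)\bigr).$$
Thus $\Sigma$ is invertible and $J=\Sigma^{-1}-\mathrm{Id}$ is positive semidefinite. Since $\det(\mathrm{Id}+J)\ge1+\operatorname{tr}J$,
$$\operatorname{tr}J\le\Pi(\mathbf l). \tag{A-4}$$

Next, fix $i\ge1$ and let $\mathcal F_i=(S,(Z_j)_{j\ne i},\Omega)$. The vector $\alpha=\Sigma^{-1}e_i/(1+J_{ii})$ has $\alpha_i=1$. Therefore $\alpha^{\mathsf T}(V_q-\hat V_q)$ differs from $Z_{iq}$ by a function of $(Y,\mathcal F_i)$. Its second moment, averaged over $q$, is $\alpha^{\mathsf T}\Sigma\alpha=1/(1+J_{ii})$. It follows that
$$h(Z_i\mid Y,\mathcal F_i)\le\frac Q2\log\frac{2\pi e}{1+J_{ii}} .$$
Also, $Y$ differs from $\tilde X_i+N$ by a function of $\mathcal F_i$. By (A-2),
$$\frac Q2\log(1+J_{ii})\le\mathsf I(Z_i;Y\mid\mathcal F_i)\le\frac Q2\log\Bigl(1+\frac{P_i}{1+l_i}\Bigr),$$
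so
$$J_{ii}\le\frac{P_i}{1+l_i}. \tag{A-5}$$

Finally, let $\nu=(1,-\sqrt{k_1},\dots,-\sqrt{k_I})^{\mathsf T}$. By (1), $\nu^{\mathsf T}V_q$ is uncorrelated with every entry of every $U_i$. By joint Gaussianity it is independent of $(U_1,\dots,U_I,N,\Omega)$, and hence of $(Y,\Omega)$. Thus $\nu^{\mathsf T}\hat V_q=0$. This gives $\Sigma\nu=\nu$, that is,
$$J\nu=0. \tag{A-6}$$

*Step 3: Reduction to rank one.* Let $z=\Sigma e_0$. Define $v=Jz/\sqrt{z^{\mathsf T}Jz}$ if $Jz\ne0$, and $v=0$ otherwise. The Cauchy–Schwarz inequality gives $vv^{\mathsf T}\preceq J$. By (A-6), $v_0=\sum_{i\ge1}\sqrt{k_i}\,v_i=\Gamma$. Changing the sign of $v$ if necessary, we have $\Gamma\ge0$.

The last two inequalities of (A-1) now follow from (A-5) and (A-4). For the first, note that $(\mathrm{Id}+vv^{\mathsf T})z=z+Jz=e_0$. Therefore
$$\Sigma_{00}=z_0=e_0^{\mathsf T}(\mathrm{Id}+vv^{\mathsf T})^{-1}e_0=1-\frac{\Gamma^2}{1+\Gamma^2+M}=\Bigl(1+\frac{\Gamma^2}{1+M}\Bigr)^{-1}.\qquad\blacksquare$$

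*Reallocation.* Take $\mathbf l$, $v_i$, $\Gamma$ and $M$ from Lemma 1. If $\sum_il_i=k$, then $\mathbf l=\mathbf k$. In that case the coefficients $|v_i|$ are feasible and prove the theorem.

Otherwise $\sum_il_i<k$. By continuity, there is $y_0>0$ such that the numbers
$$k_i'=\max\{l_i,\kappa_i(y_0)\}$$
sum to $k$. For $0\le y\le y_0$, consider the feasible AirComp scheme for $\mathbf k'$ with
$$v_i'=\min\Bigl\{y\sqrt{k_i'},\ \sqrt{P_i/(1+k_i')}\Bigr\}.$$
Let $\Gamma'$ and $M'$ be its parameters in (3).

At $y=0$ we have $\Gamma'^2+M'=0$. At $y=y_0$ every SBS uses full power, because $k_i'\ge\kappa_i(y_0)$. There,
$$\Gamma'^2+M'=\Pi(\mathbf k')\ge\Pi(\mathbf l)\ge\Gamma^2+M .$$
We can therefore fix $y\in[0,y_0]$ such that
$$\Gamma'^2+M'=\Gamma^2+M. \tag{A-7}$$

We claim that, for every $i$,
$$\bigl(y\sqrt{k_i'}-v_i'\bigr)^2\le\bigl(y\sqrt{k_i}-v_i\bigr)^2. \tag{A-8}$$
Suppose that the left side is nonzero. Then $y^2k_i'(1+k_i')>P_i$, so $k_i'>\kappa_i(y)\ge\kappa_i(y_0)$. This forces $k_i'=l_i\le k_i$, and (A-1) gives $v_i'=\sqrt{P_i/(1+l_i)}\ge v_i$. Hence
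$$0<y\sqrt{k_i'}-v_i'\le y\sqrt{k_i}-v_i,$$
which proves the claim.

Both allocations have budget $k$, so summing (A-8) over $i$ gives
$$2y\Gamma'-M'\ge2y\Gamma-M .$$
Adding (A-7) yields $(\Gamma'+y)^2\ge(\Gamma+y)^2$. Since $\Gamma,\Gamma',y\ge0$, we obtain $\Gamma'\ge\Gamma$, and then $M'\le M$ by (A-7). By (3) and (A-1), the new scheme has distortion at most $D$. ∎

## Appendix B: Proof of Theorem 2

We use the identity
$$\frac{\Gamma^2}{1+M}=\max_{\tau\ge0}\bigl\{2\sqrt\tau\,\Gamma-\tau(1+M)\bigr\}. \tag{B-1}$$
Given a feasible point of (5) and $\tau\ge0$, set $u_i=\sqrt{\tau k_i}\,v_i$ and $w_i=\tau v_i^2$. This point is feasible in (6), and its objective is the expression in braces.

Conversely, take a feasible point of (6). If $\tau=0$, its objective is zero. If $\tau>0$, set $v_i=u_i/\sqrt{\tau k_i}$, with $v_i=0$ when $k_i=0$. Then $\tau v_i^2\le w_i$ and $v_i^2(1+k_i)\le P_i$. The objective of (6) is at most the expression in braces. Hence the two problems have the same value.

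For fixed $(\tau,\mathbf k)$, maximizing (6) over $(\mathbf u,\mathbf w)$ gives $k-L(\tau,\mathbf k)$, where
$$L(\tau,\mathbf k)=\tau+\sum_i\Bigl(\sqrt{k_i}-\sqrt{\tau P_i/(1+k_i)}\Bigr)_+^2 .$$
For $\tau>0$, the corresponding coefficients are
$$v_i=\min\Bigl\{\sqrt{k_i/\tau},\ \sqrt{P_i/(1+k_i)}\Bigr\}. \tag{B-2}$$
The function $L$ is convex, because it arises from partial optimization of a convex program. It has a minimizer because $L\ge\tau$. Every minimizer has $\tau>0$, since $L(0,\mathbf k)=k$ and $s^\star>0$.

For $\tau>0$, the function $L$ is continuously differentiable. Its $i$-th summand has zero gradient when $k_i=0$ or $r_i\ge1$. When $r_i<1$,
$$\frac{\partial L}{\partial k_i}=1-\frac{r_i(1+r_ik_i)}{1+k_i}>0 .$$
Moreover,
$$\frac{\partial L}{\partial\tau}=1-\frac1\tau\sum_{i:\,r_i<1}k_ir_i(1-r_i).$$

At a minimizer, $\partial L/\partial\tau=0$, so some $j$ has $k_j>0$ and $r_j<1$. If another index $i$ had $k_i=0$ or $r_i\ge1$, moving a small amount of budget from $j$ to $i$ would decrease $L$. Thus all $k_i>0$ and all $r_i<1$, and the derivatives $\partial L/\partial k_i$ are equal. This is (7). Conversely, (7) implies optimality by convexity.

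By (B-2), $r_i<1$ means that SBS $i$ uses full power. Also,
$$s^\star=k-\tau-\sum_ik_i(1-r_i)^2=\sum_ir_ik_i .$$

For $0<r<1$, the function $r(1+rx)/(1+x)$ is strictly increasing in $r$ and strictly decreasing in $x$. By (7), the $r_i$ are therefore ordered exactly as the $k_i$. Since $\tau P_i=r_i^2k_i(1+k_i)$, the $P_i$ have the same order. ∎

## Appendix C: Proof of Theorem 3

The second inequality holds because an aligned scheme is a code. For the first, let $t$ and $k_i=\kappa_i(t)$ be as in (8). For $x,b\ge0$ we have $xb\le(x+b/4)^2$ and $x^2b\le b(x+b/4)^2$. Adding these gives
$$\sqrt{\frac{x(1+x)b}{1+b}}\le x+\frac b4 .$$
Hence every AirComp scheme with an allocation $\mathbf b$ of budget $k$ satisfies
$$\Gamma\le\sum_i\sqrt{\frac{P_ib_i}{1+b_i}}=t\sum_i\sqrt{\frac{k_i(1+k_i)b_i}{1+b_i}}\le\frac54\,tk. \tag{C-1}$$
The Cauchy–Schwarz inequality gives $M\ge\Gamma^2/k$. With $t'=5t/4$, we obtain
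$$s^\star\le\frac{t'^2k^2}{1+t'^2k}.$$
Multiplying $\mathbf P$ by $25/16$ replaces $t$ by $t'$ in (8). Together with Theorem 1, this proves the first inequality.

For sharpness, let $n$ be a positive integer, $I=n^3+1$ and $k=4n^2+n$. Choose $P_i=t^2k_i(1+k_i)$, where
$$k_1=3n^2+n,\qquad k_i=1/n\quad(i\ge2).$$
Compare the aligned design with full-power AirComp on the allocation $b_1=n$, $b_i=4/n$ for $i\ge2$. For the latter scheme, the first inequality in (C-1) is an equality, so $\Gamma/t=(3+2+o(1))n^2$. Thus $\Gamma/(tk)$ does not depend on $t$ and tends to $5/4$.

Given $\gamma<25/16$, fix $n$ with $\Gamma^2/(tk)^2>\gamma$. As $t\to0$ we have $M\to0$. For small $t$, therefore,
$$\frac{\Gamma^2}{1+M}>\gamma t^2k^2>\frac{\gamma t^2k^2}{1+\gamma t^2k},$$
which gives $D^\star(\mathbf P,k)<D_{\rm al}(\gamma\mathbf P,k)$. ∎

## Appendix D: Proof of Theorem 4

*Upper bound.* Theorem 1 replaces a code with allocation $\mathbf k$ by an AirComp scheme whose allocation $\mathbf k'$ has the same budget $k$. Then
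$$T(\mathbf k')\le kT_{\max}\le\frac{T_{\max}}{T_{\min}}\,T(\mathbf k).$$
The ratio in the theorem is well defined, because $s^\star\le k$ implies $T_{\rm code}\ge(1/\delta-1)T_{\min}>0$.

*Lower bound.* By convexity, $T_{\max}$ is attained at a vertex of the unit simplex. Relabel the SBSs so that this vertex is $(1,0,\dots,0)$. Fix an interior point $\boldsymbol\theta$ of the simplex and an integer $m\ge3$, and use the allocation $k\boldsymbol\theta$. The following code is a scalar form of Wyner–Ziv binning [12]. It is applied to each entry separately.

SBS $i$ forms
$$G_i=U_i/\sqrt{\theta_i}=\sqrt k\,S+Z_i/\sqrt{\theta_i}$$
and rounds $mG_i$ to a nearest integer $b_i$. For $i\ge2$, let $d_i\in\{0,\dots,m^2-1\}$ be the residue of $b_i$ modulo $m^2$. The channel inputs are
$$X_1=m^{2I-1}b_1,\qquad X_i=m^{2i-3}d_i\quad(i\ge2).$$
They are feasible for $P_1=\mathbb E X_1^2<\infty$ and $P_i=m^{4I}$, $i\ge2$. The latter powers do not depend on $k$.

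On division by $m^{2(I-1)}$, the integer $\sum_iX_i/m$ has quotient $b_1$, and its remainder has the digits $d_2,\dots,d_I$ in base $m^2$. The MBS rounds $Y/m$ to an integer and reads off $\hat b_1,\hat d_2,\dots,\hat d_I$ in this way. For $i\ge2$, it takes $\hat b_i$ to be an integer closest to $\hat b_1$ among those congruent to $\hat d_i$ modulo $m^2$. It outputs
$$\hat S=\frac1{m\sqrt k}\sum_i\theta_i\hat b_i .$$

Let $\Delta=\sqrt k(\hat S-S)$. Let $\mathcal G$ be the event that $|N|<m/2$ and $|Z_i|\le m\sqrt{\theta_i}/8$ for all $i$. On $\mathcal G$, the rounding at the MBS is correct and $|b_i-b_1|\le m^2/4+1<m^2/2$. Hence $\hat b_i=b_i$ for all $i$, and
$$\Bigl|\Delta-\sum_i\sqrt{\theta_i}\,Z_i\Bigr|\le\frac1{2m}.$$
The sum in this expression is standard Gaussian.

In all cases, $|\hat b_1-b_1|\le|N|/m+1/2$ and $|\hat b_i-\hat b_1|\le m^2/2$. Therefore
$$|\Delta|\le m+|N|+|Z_1|/\sqrt{\theta_1}.$$
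The complement of $\mathcal G$ has probability $O(e^{-cm^2})$, where $c>0$ and the implied constant depend only on $\boldsymbol\theta$. By the Cauchy–Schwarz inequality, it contributes $O(m^2e^{-cm^2/2})$ to $\mathbb E\Delta^2$. Thus $\mathbb E\Delta^2\le1+\epsilon_m$, where $\epsilon_m\to0$ and $\epsilon_m$ does not depend on $k$. For large $k$ and $\delta=(1+\epsilon_m)/k$, we conclude that
$$T_{\rm code}\le k\,T(\boldsymbol\theta). \tag{D-1}$$

Now take any AirComp scheme for these powers, with any allocation $\mathbf k'$. Put $B=(I-1)m^{2I}$. Since $\sqrt{k_i'}\,v_i\le\sqrt{P_i}$ for $i\ge2$,
$$s\le\frac{\bigl(\sqrt{k_1'}\,v_1+B\bigr)^2}{1+v_1^2}\le k_1'+B^2 .$$
Reaching distortion $\delta$ therefore requires $k_1'\ge1/\delta-1-B^2$. By the monotonicity of $T$,
$$T_{\rm air}\ge T_{\max}\Bigl(\frac k{1+\epsilon_m}-1-B^2\Bigr). \tag{D-2}$$
Divide (D-2) by (D-1). Let $k\to\infty$, then $m\to\infty$, and finally let $\boldsymbol\theta$ approach a minimizer of $T$ on the simplex. The resulting lower bound on the ratio tends to $T_{\max}/T_{\min}$. ∎

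This construction also shows that Theorem 1 needs the reallocation. On the fixed allocation $k\boldsymbol\theta$, AirComp has distortion at least $1/(1+B^2+k\theta_1)$, whereas the code has distortion at most $(1+\epsilon_m)/k$. The ratio of these bounds approaches $1/\theta_1$, which can be arbitrarily large.

## References

[1] J. Ren, W. Ni, H. Tian, and G. Nie, "Convergence analysis and latency minimization for semi-federated learning in massive IoT networks," arXiv:2310.02550, 2023.

[2] X. Cao, G. Zhu, J. Xu, and K. Huang, "Optimized power control for over-the-air computation in fading channels," arXiv:1906.06858, 2019.

[3] W. Liu, X. Zang, Y. Li, and B. Vucetic, "Over-the-air computation systems: Optimization, analysis and scaling laws," arXiv:1909.00329, 2019.

[4] X. An, R. Fan, S. Zuo, H. Hu, H. Jiang, and N. Zhang, "Joint power control and data size selection for over-the-air computation aided federated learning," arXiv:2308.09072, 2023.

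[5] M. Gastpar, "Uncoded transmission is exactly optimal for a simple Gaussian 'sensor' network," *IEEE Trans. Inf. Theory*, vol. 54, pp. 5247–5251, 2008.

[6] H. Behroozi, F. Alajaji, and T. Linder, "On the optimal performance in asymmetric Gaussian wireless sensor networks with fading," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[7] C. Tian, J. Chen, S. Diggavi, and S. Shamai, "Matched multiuser Gaussian source-channel communications via uncoded schemes," arXiv:1502.05428, 2015.

[8] A. Lapidoth and S. Tinguely, "Sending a bi-variate Gaussian over a Gaussian MAC," arXiv:0901.3314, 2009.

[9] L. Song, J. Chen, and C. Tian, "Broadcasting correlated vector Gaussians," arXiv:1503.02927, 2015.

[10] H. Gebelein, "Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung," *Z. Angew. Math. Mech.*, vol. 21, pp. 364–379, 1941.

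[11] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, pp. 100–113, 1975.

[12] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 22, pp. 1–10, 1976.
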